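# Convex Hulls for Multistage Stochastic Generation and Reserve Scheduling on Arbitrary Scenario Trees

Claude

*Autonomous unpublished manuscript*

Scheduling energy and regulation reserve against uncertain renewable output leads to large integer programs on scenario trees, whose strength depends on how tightly each generator is modeled. In the original variables, the convex hull of one generator's schedules has been known for two periods, and for three periods when the tree branches only in the last one. We describe it for every scenario tree, every number $T$ of periods, and all minimum-up/-down times. We assume a constant, symmetric ramping limit that is smaller than the generation range, and a start-up/shut-down limit within one ramp of the minimum output. For each fixed $T$, polynomially many inequalities in the number of scenarios suffice. When the minimum-up time is one, we obtain sharper results. If the generation range is at most two ramps, closed-form path inequalities give the hull. Otherwise, for a fixed generator, the best possible degree of the polynomial is $\Theta((M-1)^T)$, where $M$ is an explicit count of ramping breakpoints.

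*Key words:* stochastic unit commitment; regulation reserve; scenario tree; convex hull; valid inequalities

## 1. Introduction

Wind and solar output can be forecast only imperfectly. System operators therefore hold part of the thermal capacity as regulation reserve and revise their schedules as information arrives. Because energy and reserve compete for the same capacity and ramping ability, they are best scheduled together. The resulting multistage stochastic unit commitment (UC) model contains one block of physical constraints per generator, and the convex hull of that block is its tightest convex relaxation.

For deterministic UC, hull descriptions in the original variables are available for minimum-up/-down times (Rajan and Takriti 2005), for start-up and shut-down limits without ramping (Gentile et al. 2017), and for ramping over two or three periods (Damcı-Kurt et al. 2016, Pan and Guan 2016a, Tian et al. 2026, Elgersma et al. 2026). Pan and Guan (2017) study longer horizons with one-sided ramping or special ramping rates, and Knueven et al. (2018) give a compact formulation with additional variables. On scenario trees, Pan and Guan (2016b) derive strong inequalities and Guan et al. (2018) derive an extended formulation, both without reserves.

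The closest work is Huang et al. (2021), whose model we adopt. Their Theorem 1 describes the hull for two periods and $n$ scenarios by $\mathcal O(n^3)$ inequalities when the generation range exceeds two ramps. They also treat faster generators over two periods, and three-period trees with a single second-period node. For general trees, they give inequalities that link a few scenarios, but no complete description.

This paper removes the restrictions on the horizon and the tree. Under the parameter assumptions of Section 2, our contributions are the following.

1. We describe the hull in the original variables for every tree and all minimum-up/-down times. For each fixed number $T$ of periods, the size of the description is polynomial in $n$, with a bound independent of the generator data (Theorem 2).
2. If the minimum-up time is one and the generation range is at most two ramps, we give a closed-form description on every tree (Theorem 1).
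3. If the range exceeds two ramps, we show that the degree of the polynomial must grow exponentially in $T$. For minimum-up time one, we determine this degree up to a factor that depends only on the generator (Theorem 3 and Corollary 1).

Several of our tools are borrowed. The restriction to finitely many output levels follows Guan et al. (2018). Threshold variables (as in Hochbaum and Naor 1994), quantile coupling, projection by Farkas' lemma (Balas and Pulleyblank 1983), and minimal infeasibility certificates (Gleeson and Ryan 1990) are standard. Santos and Sturmfels (2003) exploit, in another setting, the fact that minimal dependencies of a block matrix meet few blocks. Our main new step is to bound how much a necessary inequality can branch, and to construct inequalities that attain the bound for minimum-up time one.

Section 2 states the model. Section 3 treats fast-ramping generators, Section 4 the general case, and Section 5 the lower bounds. Section 6 concludes, and the Online Supplement contains the detailed proofs.

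## 2. Mathematical Formulation

Consider a scenario tree with node set $\mathcal V$, root $0$, $T\ge2$ periods, and $n$ leaves (scenarios), all in period $T$. Node $i$ has parent $i^-$ and $h$-fold parent $i_h^-$, with $i_0^-=i$. The set $\mathcal H_m(i)$ consists of $i$ and its descendants at most $m-1$ periods later. We write $s^+=\max\{s,0\}$, and $[\cdot]$ for the indicator of a statement.

The generator has output bounds $\overline C>\underline C\ge0$, ramping limit $V$, start-up/shut-down limit $\overline V$, and minimum-up/-down times $L,\ell\ge1$. Without loss of generality, $L,\ell\le T$. We set $C=\overline C-\underline C$ and $S=\overline V-\underline C$, and **assume throughout that $0<S<V<C$**.

At node $i$, the binary variables $y_i$ and $u_i$ ($i\ne0$) indicate online status and start-up. The nonnegative variables $r_i$, $w_i^+$, and $w_i^-$ are the output above $\underline C$ and the regulation-up and -down reserves. The single-generator set $P$ of Huang et al. (2021) is defined by

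$$y_i-y_{i^-}\le y_k\ \ \forall k\in\mathcal H_L(i),\qquad y_{i^-}-y_i\le1-y_k\ \ \forall k\in\mathcal H_\ell(i),\tag{1a}$$
$$y_i-y_{i^-}\le u_i\le\min\{y_i,1-y_{i^-}\},\tag{1b}$$
$$w_i^-\le r_i,\qquad r_i+w_i^+\le Cy_i,\tag{1c}$$
$$r_i+w_i^+-r_{i^-}\le\overline V+(\underline C+V-\overline V)y_{i^-}-\underline Cy_i,\tag{1d}$$
$$r_{i^-}-r_i+w_i^-\le\overline V+(\underline C+V-\overline V)y_i-\underline Cy_{i^-}.\tag{1e}$$

The capacity limits (1c) hold at every node. The minimum times (1a), the start-up logic (1b), and the ramping limits (1d)–(1e) hold at every node except the root.

It is convenient to treat the reserves as extra branches. The **expanded tree**, with node set $\widehat{\mathcal V}$, has two new leaves $j{\uparrow}$ and $j{\downarrow}$ attached to $j^-$ for each $j\in\mathcal V\setminus\{0\}$. Both share the variables $y_j,u_j$ of node $j$. We let $\mathrm{ch}(i)$ be the set of children of $i$ in this tree and abbreviate

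$$x_j=r_j\ \ (j\in\mathcal V),\qquad x_{j\uparrow}=r_j+w_j^+,\qquad x_{j\downarrow}=r_j-w_j^-.$$

No variable has been added. Checking the four values of $(y_{j^-},y_j)$ shows that, for binary $y$ and $w^\pm\ge0$, constraints (1c)–(1e) are equivalent to (1c) at the root together with

$$0\le x_i\le Cy_i,\qquad |x_i-x_j|\le V,\qquad x_i,x_j\le S\ \text{ unless }y_i=y_j=1,\tag{2}$$

for all nodes $i$ and edges $\{i,j\}$ of the expanded tree.

Let $v_i=y_{i^-}-y_i+u_i$ indicate a shut-down. We read $u$ and $v$ as zero at the root and at nonexistent ancestors. The inequalities of Rajan and Takriti (2005),

$$u_i\ge0,\quad v_i\ge0,\quad \sum_{h=0}^{L-1}u_{i_h^-}\le y_i,\quad \sum_{h=0}^{\ell-1}v_{i_h^-}\le1-y_i,\qquad\forall i\in\mathcal V,\tag{3}$$

hold along each scenario and are thus valid for $P$. We denote by $Q_0$ the polytope defined by (1c), (3), and $w^\pm\ge0$.

Our results depend on the number of **ramping breakpoints**,

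$$M:=\big|\{s\in[V,C):\ s\equiv0,\ S,\text{ or }C\pmod V\}\big|.$$

**Remark 1.** We have $M\le2$ if $C\le2V$, and $M\ge3$ if $C>2V$. The latter is the case covered by Theorem 1 of Huang et al. (2021). In that case, $M\ge4$ unless $C=2V+S$.

## 3. Convex Hulls for Fast-Ramping Generators

We begin with the case $L=1$ and $C\le2V$, leaving $\ell$ and the tree arbitrary. Let $\delta_1=\min\{S,C-V\}$ and $\delta_2=C-V-\delta_1$. For an edge $e=\{j^-,j\}$ of the expanded tree and either end $i$ of $e$, define

$$\sigma_e=y_j-u_j,\qquad \eta_i(e)=x_i-Sy_i-(V-S)\sigma_e.$$

Thus $\sigma_e$ indicates that the generator is online at both ends of $e$.

**Proposition 1.** *Let $L=1$ and $C\le2V$. The inequalities*

$$\eta_i(e)\le x_j,\tag{4a}$$
$$\sum_{m=1}^k\eta_{i_m}(e_m)-\sum_{m=1}^{k-1}x_{j_m}\le\delta_2\sigma_{e'}+\delta_1\sigma_{e''}\tag{4b}$$

*are valid for $\mathrm{conv}(P)$. In (4a), $i$ and $j$ are adjacent in the expanded tree and $e\ni i$. In (4b), $(i_1,j_1,i_2,\dots,j_{k-1},i_k)$ is a simple path in that tree with $k\ge1$, $e_m\ni i_m$, $e''\ni i_k$, and $e'$ contains a neighbor of $i_1$.*

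*Proof.* The argument is in Online Supplement EC.2.1. □

The path in (4b) may climb one scenario and descend another. No further inequalities are needed.

**Theorem 1.** *If $L=1$ and $C\le2V$, then for every scenario tree and every $\ell$, $\mathrm{conv}(P)$ is the set of points of $Q_0$ that satisfy (4a) and (4b).*

*Proof.* Proposition 1 gives one inclusion, and Online Supplement EC.2.2 proves the other. □

**Remark 2.** If moreover $C\le V+S$, then $\delta_2=0$, and (4b) follows from (4a) and its own case $k=1$. Hence $\mathcal O(|\mathcal V|^2)$ inequalities suffice.

## 4. Convex Hulls for the General Case

We now allow all $L$, $\ell$, and $C>V$. We first introduce a family of valid inequalities and then identify a small subfamily that describes the hull.

### 4.1. Weighted Ramping Inequalities

An online generator has *age* $a<L$ at node $i$ if it started up at $i_{a-1}^-$, and it has age $L$ otherwise. If it stays online, its next age is $a'=\min\{a+1,L\}$. On the expanded tree, define the linear expressions

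$$\mu_i^a=u_{i_{a-1}^-}\ \ (1\le a<L),\qquad \mu_i^L=y_i-\sum_{a=1}^{L-1}\mu_i^a,\qquad c_i^a=\mu_i^a-[a=1]u_i,$$
$$\sigma_j=y_j-\sum_{h=0}^{L-1}u_{j_h^-}=\mu_{j^-}^L-v_j\qquad(j\ne0).$$

On $P$, the expression $\mu_i^a$ indicates age $a$ at $i$. The expression $\sigma_j$ indicates that the generator has age $L$ at $j^-$ and stays online at $j$. All these expressions are nonnegative on $Q_0$. Let

$$\Gamma_i^a=\{c_i^a\}\ \ (a<L),\qquad \Gamma_i^L=\{c_i^L\}\cup\{\sigma_j:j\in\mathrm{ch}(i)\},$$
$$\Lambda=\{dV,\ S+dV,\ C-dV:\ d=0,\dots,2T-2\}\cap[0,C].$$

A system of **weights** consists of a real number $\alpha_i$ for each node of the expanded tree, and nondecreasing functions $F_j^a,G_j^a$ $(1\le a\le L)$ and $H_j$ for each edge $\{j^-,j\}$. The functions vanish on $(-\infty,0]$, and we put $F_0^a=G_0^a=H_0=0$. Define

$$\begin{aligned}\varphi_i^a(\xi)={}&\alpha_i\xi+G_i^a(\xi)-F_i^a(\xi-V)-[a=L]H_i(\xi-V)\\&+\sum_{j\in\mathrm{ch}(i)}\Big(F_j^{a'}(\xi)-G_j^{a'}(\xi-V)+[a=L-1]H_j(\xi)\Big),\end{aligned}$$

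and let $A_i^a$ and $B_i^a$ be the maxima of $\varphi_i^a$ over $\Lambda\cap[0,S]$ and over $\Lambda$, respectively.

**Proposition 2.** *For any weights and any choice of $g_i^a\in\Gamma_i^a$, the weighted ramping inequality*

$$\sum_{i\in\widehat{\mathcal V}}\alpha_ix_i\le\sum_{i\in\widehat{\mathcal V}}\sum_{a=1}^L\Big(A_i^a\mu_i^a+(B_i^a-A_i^a)g_i^a\Big)+\sum_{j\in\widehat{\mathcal V}\setminus\{0\}}H_j(C)\sigma_j\tag{5}$$

*is valid for $\mathrm{conv}(P)$.*

*Proof.* The argument is in Online Supplement EC.3.1. □

Inequality (5) is linear in $(r,w^+,w^-,y,u)$. It arises by applying a monotone function to both sides of each ramping constraint, adding the results, and bounding what remains at each node.

**Example 1.** Let $L=1$ and $C\ge S+V$, and let $i,j,k\in\mathcal V$ be children of the root. Take $\alpha_{i\uparrow}=1$, $\alpha_{j\downarrow}=-1$, $F^1_{i\uparrow}(\xi)=(\xi-S)^+$, and $G^1_{j\downarrow}(\xi)=\xi^+$, with all other weights zero. With $g_0^1=\sigma_k$, inequality (5) reads

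$$r_i+w_i^+-r_j+w_j^-\le Sy_i+V(y_i-u_i)+(V-S)(y_k-u_k).$$

This is the cross-scenario inequality (4f) of Huang et al. (2021).

### 4.2. Convex Hull Description

Weights are *supported* on a subtree if they vanish on all nodes and edges outside it. Set

$$\Delta=L\min\{M,6T\},\qquad \kappa=1+\Delta\sum_{t=0}^{T-2}(\Delta-1)^t.$$

Let $Q$ be the set of points of $Q_0$ that satisfy every inequality (5) whose weights are supported on a subtree of the expanded tree with maximum degree at most $\Delta$. The number $\Delta$ does not depend on how much the scenario tree branches.

**Theorem 2.** *For every scenario tree and all $L$ and $\ell$, we have $Q=\mathrm{conv}(P)$. Moreover, at most $\gamma(T)\,n^{2\kappa}$ of the inequalities defining $Q$ suffice, where $\gamma(T)$ depends only on $T$. For fixed $T$ and rational data, they can be listed in polynomial time.*

*Proof.* Proposition 2 gives $\mathrm{conv}(P)\subseteq Q$. By Proposition EC.1, each point of $Q_0\setminus\mathrm{conv}(P)$ violates an inequality (5) whose weights come from a minimal linear dependence among the rows of a fixed matrix. Proposition EC.2 shows that such weights are supported on a subtree with maximum degree at most $\Delta$. Hence $Q\subseteq\mathrm{conv}(P)$. Proposition EC.3 counts and lists these inequalities. □

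**(Separation)** For rational data, the proof of Proposition EC.1 either certifies that a point of $Q_0$ lies in $\mathrm{conv}(P)$ or returns a violated inequality of $Q$. It solves one linear program with $\mathcal O(LT|\mathcal V|)$ rows and columns, so it takes polynomial time even when $T$ is part of the input.

## 5. Lower Bounds for Convex Hull Descriptions

The exponent in Theorem 2 grows quickly with $T$, and the coefficients in (5) are less regular than those in (4). We now show that both features belong to the polytope itself. Below, a *description* is a finite system of linear inequalities in $(r,w^+,w^-,y,u)$ with solution set $\mathrm{conv}(P)$.

**Theorem 3.** *Let $C>2V$, $R=\lceil C/V\rceil+1$, and $T\ge R+3$, with $L$ and $\ell$ arbitrary. Put $\nu=M(M-1)^{T-R-3}$.*

*(i) For each integer $p\ge1$, there is a $T$-period tree with $2M(M-1)\nu p$ scenarios on which every description has at least $p^\nu$ inequalities.*

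*(ii) If $M\ge4$, there is a $T$-period tree on which every description contains an inequality with two nonzero $r$-coefficients whose absolute values have ratio $(M-2)^{\lfloor(T-R-2)/2\rfloor}$.*

*Proof.* The construction is in Online Supplement EC.4. □

Each inequality found in part (i) involves $\nu$ different nodes of one period. Thus, when $C>2V$, inequalities that link a bounded number of scenarios cannot describe the hull for all horizons.

To compare the two bounds, let $\Phi(T,n)$ be the size of a smallest description, maximized over $T$-period trees with at most $n$ scenarios. Define $\deg(T)=\limsup_{n\to\infty}\log\Phi(T,n)/\log n$.

**Corollary 1.** *The following hold as $T\to\infty$.*

*(i) For a fixed generator with $C>2V$ and $L=1$, $\deg(T)=\Theta((M-1)^T)$.*

*(ii) For a fixed generator with $C>2V$ and any $L$, $\deg(T)$ is $\Omega((M-1)^T)$ and $\mathcal O((LM-1)^T)$.*

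*(iii) For fixed $L$ and $\ell$, the supremum of $\deg(T)$ over $0<S<V<C$ is $T^{(1+o(1))T}$.*

*Proof.* Theorem 2 gives $\deg(T)\le2\kappa$, and Theorem 3(i) gives $\deg(T)\ge\nu$. As $M\ge3$ and $\Delta\le LM$, parts (i) and (ii) follow. For (iii), $\Delta\le6LT$ gives the upper bound. For the lower bound, take $C=mV$ with $m=\lfloor T/\ln T\rfloor$. Then $M=2m-2$ and $R=m+1$, so $\nu\ge(2m-3)^{T-m-4}=T^{(1-o(1))T}$. □

## 6. Conclusions

For a single generator with $0<S<V<C$, we extended the two-period hull of Huang et al. (2021) to all scenario trees and minimum-up/-down times, keeping the size polynomial in the number of scenarios for each fixed horizon. For $L=1$, the condition $C\le2V$ separates generators whose hulls need only path inequalities from those that need exponentially branching ones. Our general description may contain redundant inequalities, and for $T=2$ the list of Huang et al. (2021) is shorter than our bound. The exact exponential rate for $L\ge2$ and the computational value of the new inequalities remain open.

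---

# Online Supplement

## EC.1. A Sufficient Condition for Membership

Both hull theorems rest on writing a fractional point as the mean of a random feasible schedule. In the next lemma, $z_i^a(s)$ is the intended probability that the generator has age $a$ at $i$ and $x_i>s$. We put $z_i^0=0$ and $\mu_i^0=0$.

**Lemma EC.1.** *Fix a point of $Q_0$. Suppose that for $i\in\widehat{\mathcal V}$ and $1\le a\le L$ there are nonincreasing, right-continuous step functions $z_i^a$ on $[0,\infty)$, vanishing on $[C,\infty)$, such that*

$$\sum_a\int_0^Cz_i^a(s)\,ds=x_i,\tag{EC.1a}$$
$$z_i^a(0)\le\mu_i^a,\qquad z_i^a(S)\le\min_{g\in\Gamma_i^a}g.\tag{EC.1b}$$

*Suppose also that for all $j\in\widehat{\mathcal V}\setminus\{0\}$, $i=j^-$, $1\le b\le L$, and $s\ge0$,*

$$z_j^b(s+V)\le\sum_{a:\,a'=b}z_i^a(s),\tag{EC.1c}$$
$$\sum_{a:\,a'=b}z_i^a(s+V)\le z_j^b(s),\tag{EC.1d}$$
$$z_j^L(s+V)\le\sigma_j+z_i^{L-1}(s).\tag{EC.1e}$$

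*Then the point belongs to $\mathrm{conv}(P)$.*

*Proof.* Working down from the root, we construct a random commitment satisfying (1a)–(1b) with mean $(y,u)$, and random values $X_i$ satisfying (2), such that

$$\Pr(\text{age }a\text{ at }i,\ X_i>s)=z_i^a(s).$$

Events are split by additional randomization where necessary, and $X_i=0$ when the generator is offline. At the root, the generator is online with probability $y_0$, and $X_0$ has tail $z_0^L$. Now suppose that $i\in\mathcal V$ has been treated, and let $j\in\mathcal V$ be a child of $i$.

**(Commitment)** The generator is offline at $i$ and free to start at $j$ with probability $1-y_i-\sum_{h=0}^{\ell-2}v_{i_h^-}$. By (3) at $j$, this is at least $u_j$. Start it on a subevent of probability $u_j$.

Among the outcomes with age $L$ at $i$, shut the generator down on those with the lowest $X_i$, with total probability $v_j=\mu_i^L-\sigma_j$. These outcomes have $X_i\le S$ because $z_i^L(S)\le\sigma_j$. Elsewhere, keep the status unchanged. The commitment at $j$ is then feasible and has mean $(y_j,u_j)$. By linearity, age $b$ at $j$ has probability $\mu_j^b$.

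**(Output)** Let $E_b$ be the event that the generator is online at $i$ and has age $b$ at $j$. Its probability is $c_j^b$. The function $Z(s)=\Pr(E_b,\ X_i>s)$ equals $z_i^{b-1}(s)$ if $b<L$, and equals $z_i^{L-1}(s)+\min\{z_i^L(s),\sigma_j\}$ if $b=L$.

For each $k\in\{j,j{\uparrow},j{\downarrow}\}$, let $Z_k(s)=\min\{z_k^b(s),c_j^b\}$. Conditions (EC.1c) and (EC.1e) give $Z_k(s+V)\le Z(s)$. Condition (EC.1d) and $Z\le c_j^b$ give $Z(s+V)\le Z_k(s)$.

On $E_b$, write $X_i=\min\{s\ge0:Z(s)\le\theta\}$ with $\theta$ uniform on $(0,c_j^b)$, and set $X_k=\min\{s\ge0:Z_k(s)\le\theta\}$. The two inequalities just derived imply $|X_k-X_i|\le V$.

On the start-up event, give $X_k$ the tail $(z_k^1(s)-c_j^1)^+$. By (EC.1b), this tail is at most $u_j$ and vanishes at $S$. Since $c_j^b=\mu_j^b$ for $b>1$, node $k$ now has the required distribution at every age. This completes the construction, and $\mathbb EX=x$ by (EC.1a).

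**(Reserves)** For $j\in\mathcal V\setminus\{0\}$, we have $\mathbb E(X_{j\uparrow}-X_j)^+\ge x_{j\uparrow}-x_j=w_j^+\ge0$. Hence some multiple of $(X_{j\uparrow}-X_j)^+$, with factor in $[0,1]$, has mean $w_j^+$. Use it as the up reserve, and likewise use a multiple of $(X_j-X_{j\downarrow})^+$ as the down reserve.

The output $X_j$ plus the up reserve lies between $X_j$ and $X_{j\uparrow}$, so it satisfies (2). The same holds for the down reserve. At the root, (1c) allows us to use fixed fractions of the unused online capacity and of $X_0$. We obtain a finitely supported random point of $P$ whose mean is the given point. □

## EC.2. Proofs for Fast-Ramping Generators

### EC.2.1. Proof for Proposition 1

Take a point of $P$ and split $(x_i-V)^+$ into $p_i=\min\{(x_i-V)^+,\delta_1\}$ and $q_i=(x_i-V-\delta_1)^+$. If $\sigma_e=1$, then $\eta_i(e)=x_i-V$. If $\sigma_e=0$, then $\eta_i(e)\le0$ by (2). Hence $\eta_i(e)\le p_i+q_i$.

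For neighbors $i,i'$ of $j$, possibly equal, (2) gives $p_i\le\min\{x_j,\delta_1\}$ and $q_{i'}\le(x_j-\delta_1)^+$. Thus $p_i+q_{i'}\le x_j$. This proves (4a) and bounds the left side of (4b) by $q_{i_1}+p_{i_k}$.

If $p_{i_k}>0$, then $x_{i_k}>S$, so $\sigma_{e''}=1$. If $q_{i_1}>0$, then $\delta_1=S$ and $x_{i_1}>V+S$. Every neighbor of $i_1$ then has value above $S$, so $\sigma_{e'}=1$. Since $p_{i_k}\le\delta_1$ and $q_{i_1}\le\delta_2$, inequality (4b) follows. □

### EC.2.2. Proof for Theorem 1

Take a point of $Q_0$ satisfying (4). Write $j\sim i$ for adjacency in the expanded tree, and set

$$b_i=\min_{e\ni i}\sigma_e,\qquad b_i^*=\min_{j\sim i}b_j,\qquad \eta_i=x_i-Sy_i-(V-S)b_i.$$

By (3), $\sigma_e$ is at most the value of $y$ at either end of $e$. Hence $0\le b_i^*\le b_i\le y_i$, and $b_j\le y_i$ for $j\sim i$. By (4a) and $x\ge0$, we have $\eta_i^+\le x_j$ for $j\sim i$.

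**Step 1.** We construct $p,q\ge0$ such that

$$p_i+q_i=\eta_i^+,\qquad p_i\le\delta_1b_i,\qquad q_i\le\delta_2b_i^*,\qquad p_i+q_{i'}\le x_j\ \ \forall i,i'\sim j.\tag{EC.2}$$

Give each path as in (4b) the value $\sum_m\eta_{i_m}-\sum_mx_{j_m}-\delta_1b_{i_k}$. Let $q_i$ be the positive part of the largest value of a path starting at $i$, and let $p_i=\eta_i^+-q_i$. Inequality (4b) gives $q_i\le\delta_2b_i^*$, and (4a) gives $q_i\le\eta_i^+$. The one-node path gives $p_i\le\delta_1b_i$.

The last condition in (EC.2) follows from (4a) if $p_i=0$ or $q_{i'}=0$. Otherwise, take a path from $i'$ with value $q_{i'}$. If its second node is $j$, delete its first two nodes, which does not lower its value, by (4a). The path now starts at a neighbor of $j$ and, because the graph is a tree, avoids $j$.

If the path starts at $i$, then $q_{i'}\le q_i$, so $p_i+q_{i'}\le\eta_i^+\le x_j$. If not, prepending $i,j$ gives a simple path, so $q_i\ge\eta_i-x_j+q_{i'}$. As $p_i=\eta_i-q_i$, this is the required inequality.

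**Step 2.** Define a step function $\zeta_i$ on $[0,C)$ as follows, ignoring empty intervals. It equals $p_i/\delta_1$ on $[V,V+\delta_1)$ and $q_i/\delta_2$ on $[V+\delta_1,C)$. On $[0,V)$, it is a convex combination of two functions:

- The lower function equals $\max_{j\sim i}p_j/\delta_1$ on $[0,\delta_1)$, $\max_{j\sim i}q_j/\delta_2$ on $[\delta_1,C-V)$, and zero elsewhere.
- The upper function equals $y_i$ on $[0,S)$ and $b_i$ on $[S,V)$.

By (EC.2), the lower function lies below the upper one and has integral at most $x_i$. The upper function has integral $x_i-\eta_i$. We can therefore choose the combination to have integral $\min\{x_i,x_i-\eta_i\}=x_i-\eta_i^+$.

It follows that $\int\zeta_i=x_i$, that $0\le\zeta_i\le y_i$, and that $\zeta_i\le b_i$ on $[S,C)$. Moreover, $\zeta_i(s+V)\le\zeta_j(s)$ for $j\sim i$ and $0\le s<C-V$.

**Step 3.** For $\theta\ge0$, let $m_i(\theta)$ be the length of $\{s:\zeta_i(s)>\theta\}$. Then $m_i(y_i)=0$, $m_i(b_i)\le S$, and $m_i(\theta)\le V+m_j(\theta)$ for $j\sim i$.

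Let $z_i^1$ be the nonincreasing rearrangement of $\zeta_i$, so that $z_i^1(s)>\theta$ exactly when $s<m_i(\theta)$. It has integral $x_i$, and the three properties of $m_i$ give (EC.1b)–(EC.1d). Finally, (EC.1e) holds because $z_j^1(s+V)\le b_j\le\sigma_j$. Lemma EC.1 now applies. □

## EC.3. Proofs for the General Case

### EC.3.1. Proof for Proposition 2

Fix a binary $(y,u)$ satisfying (1a)–(1b). It suffices to verify (5) at the vertices of the polytope that (2) defines in the space of $x$. At a vertex, each node is joined, through edges with $|x_i-x_j|=V$, to a node with value $0$, $S$, or $C$. Otherwise its component could be shifted in both directions. The expanded tree has diameter at most $2T-2$, so $x_i\in\Lambda$ for all $i$.

For each edge with $i=j^-$ and each $b$, we claim that

$$\mu_j^bF_j^b(x_j-V)\le\sum_{a:\,a'=b}\mu_i^aF_j^b(x_i),\qquad \sum_{a:\,a'=b}\mu_i^aG_j^b(x_i-V)\le\mu_j^bG_j^b(x_j),$$
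$$\mu_j^LH_j(x_j-V)\le H_j(C)\sigma_j+\mu_i^{L-1}H_j(x_i).$$

The right sides are nonnegative. If a left side is positive, then $x_i$ or $x_j$ exceeds $V>S$. The generator is then online at both nodes, with ages $a$ and $a'$ for some $a$, and $\sigma_j=1$ if $a=L$. The claim follows from $|x_i-x_j|\le V$ and monotonicity.

Adding the slacks of all these inequalities to $\sum_i\alpha_ix_i$, and using $x_i=\sum_a\mu_i^ax_i$, we obtain

$$\sum_i\alpha_ix_i\le\sum_{i,a}\mu_i^a\varphi_i^a(x_i)+\sum_jH_j(C)\sigma_j.$$

Every $g\in\Gamma_i^a$ satisfies $0\le g\le\mu_i^a$. By (2), $g=1$ whenever $\mu_i^a=1$ and $x_i>S$. Since $x_i\in\Lambda$ and $B_i^a\ge A_i^a$, we conclude that $\mu_i^a\varphi_i^a(x_i)\le A_i^a\mu_i^a+(B_i^a-A_i^a)g$. □

### EC.3.2. Finding a Violated Inequality

Write $\Lambda=\{0=\lambda_0<\dots<\lambda_K=C\}$. Then $K<6T$, and $\Lambda$ contains $S$, $V$, and $C-V$. Let the unknown $z_{ik}^a$ be the value of $z_i^a$ on the *window* $[\lambda_{k-1},\lambda_k)$.

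For a point of $Q_0$, choose $g_i^a\in\Gamma_i^a$ of smallest value. The hypotheses of Lemma EC.1 become a linear system $\mathbf Az\le\mathbf b$ with the following rows.

- **(N1)** At each node, the two inequalities that form equation (EC.1a).
- **(N2)** At each node, $z_{i1}^a\le\mu_i^a$, $\ z_i^a(S)\le g_i^a$, and $z_{i,k+1}^a-z_{ik}^a\le0$ for $k<K$.
- **(N3)** At each node, $-z_{iK}^a\le0$.
- **(E)** At each edge, (EC.1c)–(EC.1e) for $s\in\Sigma:=(\Lambda\cup(\Lambda-V))\cap[0,C-V)$.

Restricting $s$ to $\Sigma$ loses nothing. Both sides of these inequalities are constant between consecutive points of $\Sigma\cup\{C-V\}$, and the left sides vanish for $s\ge C-V$. The matrix $\mathbf A$ does not depend on the point.

Call a nonzero vector $\pi\ge0$ a *circuit* if $\pi^\top\mathbf A=0$ and every linear dependence among the rows of $\mathbf A$ in its support is a multiple of $\pi$. We also require that it not use both (N1) rows of a node.

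A circuit defines weights as follows. Let $\alpha_i$ be the multiplier of $-\sum_a\int z_i^a\le-x_i$ minus the multiplier of the reverse row. Let $F_j^b(\xi)=\sum_{s\in\Sigma}\pi_{jbs}[\xi>s]$, where $\pi_{jbs}$ is the multiplier of (EC.1c). Define $G_j^b$ from (EC.1d) and $H_j$ from (EC.1e) in the same way.

**Proposition EC.1.** *Each point of $Q_0\setminus\mathrm{conv}(P)$ violates an inequality (5) whose weights come from a circuit.*

*Proof.* By Lemma EC.1, the system $\mathbf Az\le\mathbf b$ is infeasible. By Farkas' lemma, the polyhedron $\{\pi\ge0:\pi^\top\mathbf A=0,\ \pi^\top\mathbf b=-1\}$ is nonempty. Let $\pi$ be one of its vertices. The rows of $[\mathbf A\ \mathbf b]$ in the support of $\pi$ are linearly independent, so $\pi$ is a circuit.

For each $(i,a)$, let the measure $m_i^a$ place mass $g_i^a$ at a maximizer defining $B_i^a$, and mass $\mu_i^a-g_i^a$ at a maximizer defining $A_i^a$. The tails $z_i^a(s)=m_i^a((s,\infty))$ satisfy (N2) and (N3). Since $\pi^\top(\mathbf b-\mathbf Az)=-1$, the $\pi$-weighted slacks of the (N1) and (E) rows have a negative sum.

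We have $\int\xi\,dm_i^a=\int z_i^a(s)\,ds$ and $\int[\xi>s]\,dm_i^a=z_i^a(s)$. The negative sum therefore equals

$$\sum_{i,a}\int\varphi_i^a\,dm_i^a+\sum_jH_j(C)\sigma_j-\sum_i\alpha_ix_i.$$

By the choice of the measures, this is the right side of (5) minus its left side. □

### EC.3.3. Bounding the Degree

**Proposition EC.2.** *The rows in the support of a circuit belong to the nodes and edges of a subtree with maximum degree at most $\Delta$.*

*Proof.* Call a row *used* if its multiplier is positive. Form the subgraph consisting of the edges with a used row, their ends, and the nodes with a used row. Rows of different components share no unknown, so each component yields a linear dependence of its own. The subgraph is therefore connected.

Fix a node $i$ of degree $d$ in this subtree. Let $\rho$ be the number of used rows of types (N1)–(N3) at $i$. Let $U$ be the set of unknowns $z_{ik}^a$ of node $i$ that occur in some used row.

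For each of the $d$ edges at $i$, form the $\pi$-weighted sum of the used rows on that edge and in the branch beyond it. The unknowns of the branch occur in no other row, so they cancel. Together with the $\rho$ rows at $i$, we obtain $d+\rho$ vectors in $\mathbb R^U$. A dependence among these vectors gives a dependence among the used rows, so it is unique up to scale. Consequently,

$$d+\rho-1\le|U|.\tag{EC.3}$$

Call an unknown *bottom* if its window lies in $[0,V)$, and *top* if its window lies in $[C-V,C)$. The left end of a non-bottom window is a ramping breakpoint. The left end of a non-top window becomes one after adding $V$. Thus node $i$ has at most $\Delta$ non-bottom unknowns and at most $\Delta$ non-top unknowns.

Because $\pi^\top\mathbf A=0$, every unknown in $U$ has a positive coefficient in one used row and a negative coefficient in another. In the (E) rows, bottom unknowns never have a positive coefficient, and top unknowns never have a negative one. Each row of type (N2) or (N3) has at most one coefficient of each sign. Let $U_{\rm bot}$ and $U_{\rm top}$ be the sets of bottom and top unknowns in $U$. There are three cases.

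1) If $\alpha_i>0$, the used (N1) row has only negative coefficients. Each unknown in $U_{\rm bot}$ then needs its own used (N2) row. Hence $\rho\ge1+|U_{\rm bot}|$, and (EC.3) gives $d\le|U\setminus U_{\rm bot}|\le\Delta$.

2) If $\alpha_i<0$, the used (N1) row has only positive coefficients. Each unknown in $U_{\rm top}$ then needs its own used row of type (N2) or (N3). Hence $\rho\ge1+|U_{\rm top}|$, and $d\le|U\setminus U_{\rm top}|\le\Delta$.

3) If $\alpha_i=0$, no (N1) row is used, and $\rho\ge|U_{\rm bot}|$ as in case 1. Consider the unknown $z_{iK}^1$, which is top and not bottom. If it is outside $U$, then $|U\setminus U_{\rm bot}|\le\Delta-1$. If it is in $U$, then its negative coefficient must come from (N3), so $\rho\ge1+|U_{\rm bot}|$. Either way, (EC.3) gives $d\le\Delta$. □

### EC.3.4. Counting the Inequalities

**Proposition EC.3.** *Up to scaling, the inequalities (5) that come from circuits, together with those defining $Q_0$, number at most $\gamma(T)n^{2\kappa}$. For fixed $T$ and rational data, they can be listed in polynomial time.*

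*Proof.* A subtree with maximum degree at most $\Delta$ has height at most $T-1$, and hence at most $\kappa$ nodes. Since $|\widehat{\mathcal V}|\le3nT$, there are at most $(3nT)^\kappa$ such subtrees.

As $L\le T$, both $\kappa$ and the number of rows belonging to one subtree are bounded by a function of $T$. A circuit is determined up to scale by its support, so the same is true of the number of circuits per subtree. They can be found by Gaussian elimination on each subset of these rows.

Outside the subtree, $\varphi_i^a=0$ and the choice of $g_i^a$ is immaterial. Inside it, only $g_i^L$ involves a choice, among at most $nT$ distinct expressions. This contributes a factor of at most $(nT)^\kappa$. Finally, $Q_0$ has $\mathcal O(nT)$ inequalities. □

## EC.4. Proofs for the Lower Bounds

Every schedule constructed in this section is online at the root and has no start-ups and no reserves. It therefore satisfies (1a)–(1b) for all $L$ and $\ell$.

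### EC.4.1. Representing Piecewise Linear Terms

A *leg* at node $j$ is a downward path $j_1,\dots,j_R$ with $j_1^-=j_0:=j$.

**Lemma EC.2.** *Let $f$ be either of the following functions:*

- *$f(\xi)=(\xi-\beta)^+$, with $0<\beta\le C-V$;*
- *$f(\xi)=-(\xi-\beta)^+$, with $0\le\beta<C-V$ and $\beta\equiv0$, $S$, or $C\pmod V$.*

*There is an affine function $\psi$ of $r_j$ and the variables of the leg such that $\psi\le f(r_j)$ on $P$. Moreover, any schedule that is online from the root to $j$ and has $r_j\le C-V$ extends along the leg so that equality holds.*

*Proof.* For $0\le s<C$, let $d(s)\le R-1$ be the number of integers $d\ge0$ with $S+dV\le s$. Put $Y(s)=y_{j_{1+d(s)}}$. By (2), $r_{j_1}>s$ implies $Y(s)=1$.

To *descend from $t$* means to set $r_{j_1}=t$, lower the output by $V$ per period (not below zero) until it is at most $S$, and then shut down if the leg has not ended. In that case, $Y(s)=1$ exactly when $s$ is below the smallest number $S+dV\ge t$. Let $t^*$ be the unique number of the form $S+dV$ in $(r_j,r_j+V]$.

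1) For $f(\xi)=(\xi-\beta)^+$, take $\psi=r_{j_1}-\int_0^{\beta+V}Y(s)\,ds$. Then $\psi\le(r_{j_1}-\beta-V)^+\le f(r_j)$. For equality, stay online at output $r_j+V$ if $r_j\ge\beta$, and descend from $t^*$ otherwise.

2) For $f(\xi)=-(\xi-\beta)^+$ with $\beta=dV$, take $\psi=-r_{j_d}$. The bound follows from (2). For equality, stay online and ramp down as fast as possible.

3) For $f(\xi)=-(\xi-\beta)^+$ with $\beta=C-dV$, take $\psi=r_{j_d}-dV-r_j$. The bound follows from $r_{j_d}\le\min\{r_j+dV,C\}$. For equality, ramp up as fast as possible.

4) For $f(\xi)=-(\xi-\beta)^+$ with $\beta=S+dV$, take $\psi=r_{j_1}-V-r_j-\int_{\beta+V}^CY(s)\,ds$. Then $\psi\le\min\{r_{j_1},\beta+V\}-V-r_j\le f(r_j)$. If $r_j\ge\beta$, then $t^*\ge\beta+V$, and descending from $t^*$ gives $\psi=\beta-r_j$. If $r_j<\beta$, descending from $r_j+V$ makes the integral zero and gives $\psi=0$. □

### EC.4.2. Inequalities That Every Description Needs

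Let $V=\beta_1<\dots<\beta_M$ be the ramping breakpoints, let $\beta_{M+1}=C$, and define

$$f_k(\xi)=(\xi-\beta_k)^+-(\xi-\beta_{k+1})^+,\qquad k=1,\dots,M.$$

Put $D=T-R-1\ge2$. A *core* is a tree with root $0$ (at depth zero) whose leaves all have depth $D$. A core node is *low* if its depth has the parity of $D$, and *high* otherwise. Each core edge joins a high node and a low node, and all leaves are low. The other core nodes are called *inner*.

Attach $2M$ disjoint legs to each leaf $j$, which gives a tree with $T$ periods. Applying Lemma EC.2 to two legs for each $k$ yields affine functions $\Psi_{jk}\le-f_k(r_j+V)$. These can all be made tight simultaneously when $r_j\le C-V$. The scenario tree may also contain *side branches*, which are further subtrees attached to inner nodes.

Vectors $\omega_e\in\mathbb R_+^M$ on the core edges are *balanced* if, at every inner node $i$, $\sum_{e\ni i}\omega_e=\tau_i\mathbf 1$ for some $\tau_i>0$. A *block* is a connected component, containing no leaf, of the forest $\{e:\omega_{ek}>0\}$ for some $k$.

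**Lemma EC.3.** *Given balanced vectors, every description contains an inequality whose coefficients $a_i$ on the variables $r_i$ have the following properties: $a_0\ne0$; the sum of $a_i$ over each block is zero; and $a_i=0$ at the top node of each side branch.*

*Proof.* Let $e(j)$ be the core edge at leaf $j$, and consider

$$\sum_{i\text{ high}}\tau_i(r_i-V)-\sum_{j\text{ inner, low}}\tau_jr_j+\sum_{j\text{ leaf}}\sum_{k=1}^M\omega_{e(j),k}\Psi_{jk}\le0.\tag{EC.4}$$

**(Validity)** On $P$, we have $r_i-V\le\sum_kf_k(r_i)$ and $r_j\ge\sum_kf_k(r_j+V)$. By balance, the left side of (EC.4) is at most

$$\sum_{e=\{i,j\},\ i\text{ high}}\ \sum_k\omega_{ek}\big(f_k(r_i)-f_k(r_j+V)\big).$$

This is nonpositive because $r_i\le r_j+V$ and each $f_k$ is nondecreasing.

**(Tight schedules)** Fix $k$. Choose $\xi_i\in(\beta_k,\beta_{k+1})$ at each core node so that, on each edge $e$ with high end $i$ and low end $j$, we have $\xi_i=\xi_j$ if $\omega_{ek}>0$ and $\xi_i<\xi_j$ otherwise. As the core is a tree, this can be done by small steps from the root.

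Keep the core online, with $r_i=\xi_i$ at high nodes and $r_j=\xi_j-V$ at low nodes. The ramping limits hold because $\beta_{k+1}-\beta_k\le V$. Extend the schedule along the legs so that all the functions $\Psi$ are tight. Keep each side branch online at the output of the core node to which it is attached.

Every estimate in the validity argument is now an equality. In particular, for $m\ne k$, the function $f_m$ is constant on $(\beta_k,\beta_{k+1})$, so its edge terms vanish.

Two perturbations preserve feasibility and tightness while leaving all other variables unchanged. The first adds a small constant to $r$ on one block for index $k$. The second adds a small constant to $r$ at the top node of one side branch. Hence any inequality that is tight at all points of $P$ where (EC.4) is tight has the last two stated properties.

**(Necessity)** By linear programming duality and complementary slackness, (EC.4) is a nonnegative combination of inequalities of the description that are tight at all those points. Its coefficient on $r_0$ is $\pm\tau_0\ne0$, so one of these inequalities has $a_0\ne0$. □

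### EC.4.3. Proof for Theorem 3

Let $\mathbf e_1,\dots,\mathbf e_M$ be the unit vectors of $\mathbb R^M$.

**Part (i).** Take the core in which the root has $M$ children and every other inner node has $M-1$ children. It has $M(M-1)^{D-2}=\nu$ nodes at depth $D-1$. Attach the legs, and then replace each node at depth $D-1$, together with its descendants, by $p$ copies. The resulting tree has $2M(M-1)\nu p$ scenarios.

Select one copy of each of the $\nu$ nodes. The selection defines a core, and the unselected copies are side branches. Color the core edges so that each inner node meets each of the $M$ colors once, and put $\omega_e=\mathbf e_k$ on edges of color $k$. These vectors are balanced, and every edge between inner nodes is a block.

The inequality given by Lemma EC.3 therefore has $|a_i|=|a_0|\ne0$ at every inner node. At depth $D-1$, its coefficients are nonzero at the selected copies and zero at the others. Thus the $p^\nu$ selections yield distinct inequalities.

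**Part (ii).** Build a core down to depth $D$ by the following rules.

- The root has $M$ child edges, with vectors $\mathbf e_1,\dots,\mathbf e_M$.
- An inner node at odd depth, whose parent edge has vector $\tau\mathbf e_k$, has one child $j_m$ for each $m\ne k$. The edge to $j_m$ has vector $\tau(\mathbf 1-\mathbf e_k-\mathbf e_m)/(M-2)$.
- An inner node at positive even depth, whose parent edge has vector $\tau(\mathbf 1-\mathbf e_k-\mathbf e_m)$, has two child edges, with vectors $\tau\mathbf e_k$ and $\tau\mathbf e_m$.

The vectors sum to $\mathbf 1$ at the root and to $\tau\mathbf 1$ in each of the other two rules, so they are balanced. Take the inequality given by Lemma EC.3.

A node at even depth and any inner child of it form a block, so their coefficients are opposite. Next, let $i$ have odd depth, parent color $k$, and inner children $j_m$. For each $k'\ne k$, the set $\{i\}\cup\{j_m:m\ne k,k'\}$ is a block for index $k'$. Hence

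$$a_i+\sum_{m\ne k,k'}a_{j_m}=0\qquad\forall k'\ne k.$$

Subtracting these equations in pairs shows that all $a_{j_m}$ are equal, so each equals $-a_i/(M-2)$. It follows that every node $i$ at depth $D-1=T-R-2$ has

$$|a_i|=|a_0|\,(M-2)^{-\lfloor(T-R-2)/2\rfloor},$$

which is the stated ratio. □
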